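# Independent Edges in Correlation Graphs: At Most Two Non-Normal Variables per Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph canonical correlation analysis (gCCA) treats a sample cross-correlation matrix as a weighted bipartite graph. Its theory assumes that two null edges with a common node are independent, as they are for independent normal variables. We ask which other data have this property. For mutually independent variables and any one sample size $n\ge6$, we prove that it forces all but at most two of the variables on each side to be exactly normal. The variables may have different laws, and no moments or densities are assumed. The bound of two is attained for $n=6$ and for all large $n$. In particular, Pearson's correlation can have exactly its normal-theory null distribution when neither variable is normal. For $n=3$ there is no bound at all. The main tool is a characterization of normality by a single moment: one polynomial of degree six in the standardized sample has mean zero under normal laws and strictly positive mean under every other law.

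## 1. Introduction

Large matrices of sample correlations are routinely analyzed as graphs, with variables as nodes and correlations as edge weights. The gCCA method of Park et al. (2025) searches such a graph for a biclique by repeatedly deleting the row or column with the smallest mean. Its analysis does not specify a distribution for the data. Instead, Assumption 2 of that paper requires two sample correlations outside the biclique to be independent whenever they share a variable, and the assumption is verified for independent normal variables. How far beyond normal data does it reach?

The classical sufficient condition is that one variable of a pair be normal. Its standardized sample is then uniform on a sphere, so the correlation has Fisher's (1915) null distribution whatever the other sample may be (Muirhead, 1982, Section 5.1). The same symmetry gives pairwise independence of sample correlations (Cai and Jiang, 2012). One non-normal variable on each side of the graph is therefore always allowed.

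The closest converse we know is Zinger's (1956) solution of a problem of Kolmogorov: for $n\ge6$, only normal laws give a uniformly distributed standardized sample (see also Kagan, Linnik and Rao, 1973). Zinger and Linnik (1964) showed that constancy of its density on suitable triplets of points suffices. These theorems concern a single law. For variables with different laws, independence of edges does not make any one standardized sample uniform. It only makes their departures from uniformity orthogonal, in a space of infinite dimension.

We show that there is nevertheless room for only two such departures.

1. For $n\ge6$, one polynomial moment of the standardized sample characterizes normality (Theorem 1). This replaces the full distributional hypothesis of Zinger's theorem by one scalar equation. Its degree, six, is the smallest possible.
2. For $n\ge6$, independence of adjacent edges allows at most two non-normal variables per side. Likewise, if Pearson's test is exact for all pairs among three independent variables, then one of them is normal (Theorem 2).
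3. Two non-normal variables can occur, even with the whole correlation matrix distributed exactly as for normal data. For $n=3$, every variable can be non-normal (Theorem 3).

The ingredients are classical. The polynomial is Tukey's (1956) unbiased estimator of the squared third cumulant. Laplace integrals for self-normalized moments appear, for example, in Fuchs, Joffe and Teugels (2002). Our use of the addition formula follows the theory of spherical designs (Delsarte, Goethals and Seidel, 1977). Writing an expectation as the integral of a square recalls Hoeffding's (1948) test of independence. To our knowledge, the identity in Theorem 1 and its consequences are new.

Section 2 introduces the notation and an index of non-normality. Section 3 contains the assumptions and results, and Section 4 gives an exact example. Section 5 is a discussion. The lemmas are proved in the Supplementary Materials.

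## 2. Methods

### 2.1 Data structure

We observe $n$ independent copies of $(X_1,\dots,X_p,Y_1,\dots,Y_q)$. Throughout, a *law* is a probability distribution on $\mathbb R$ that is not a point mass. The law of $X_i$ is $\mu_i$. For $x\in\mathbb R^n$, write
$$x^\circ=x-\bar x\mathbf 1,\qquad S_r(x)=\sum_{s=1}^n(x_s-\bar x)^r,\qquad \hat x=x^\circ/|x^\circ| .$$
Thus $\hat x$ lies on the unit sphere $\mathbb S$ of the hyperplane $H=\mathbf 1^\perp$.

Let $\hat X_i$ and $\hat Y_j$ be the standardized samples. The sample correlations are $R_{ij}=\hat X_i\cdot\hat Y_j$, and the edge weights of gCCA are $|R_{ij}^\varepsilon|=|R_{ij}|\,I(|R_{ij}|>\varepsilon)$. If a law has atoms, we condition its sample on being nonconstant, so that the correlations are defined. This preserves independence between variables.

We write $U_\mu$ for the standardized sample from a law $\mu$. For normal $\mu$ it is uniform on $\mathbb S$. The *normal-theory law* of a correlation is the law of $u\cdot V$, where $u\in\mathbb S$ is fixed and $V$ is uniform.

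### 2.2 Background

We identify polynomials on $H$ with polynomials on $\mathbb R^n$ that are invariant under $x\mapsto x+c\mathbf 1$. A *harmonic of degree $k$* is such a polynomial that is homogeneous of degree $k$ and has zero Laplacian. Let $d_k$ be the dimension of the space of these harmonics, and let $\langle\cdot,\cdot\rangle$ be the inner product of the uniform distribution on $\mathbb S$. Let $P_k$ be the Gegenbauer polynomial of index $(n-3)/2$, normalized by $P_k(1)=1$; for $n=3$ it is the Chebyshev polynomial.

We use three standard facts (Dai and Xu, 2013, Chapter 1).

* Harmonics of different degrees are orthogonal. Every homogeneous polynomial is uniquely the sum of a harmonic of the same degree and a multiple of $S_2$.
* The reproducing kernel for harmonics of degree $k$ is $d_kP_k(u\cdot v)$.
* For bounded $\psi$, uniform $V$ and a harmonic $h$ of degree $k$, the Funk–Hecke formula gives $E[\psi(u\cdot V)h(V)]=E[\psi(T)P_k(T)]\,h(u)$, where $T$ has the normal-theory law.

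Let $\mathcal H_k$ be the space of harmonics of degree $k$ that are symmetric in the $n$ coordinates. The symmetric polynomials on $H$ are freely generated by $S_2,\dots,S_n$. Hence $\dim\mathcal H_k$ is the number of partitions of $k$ into parts from $\{3,\dots,n\}$. For $n\ge6$,
$$(\dim\mathcal H_1,\dots,\dim\mathcal H_6)=(0,0,1,1,1,2).\tag{1}$$

For a law $\mu$, define $g_k^\mu(v)=EP_k(U_\mu\cdot v)$ on $\mathbb S$ and extend it homogeneously. The coordinates of $U_\mu$ are exchangeable, so $g_k^\mu\in\mathcal H_k$. The reproducing property gives
$$Eh(U_\mu)=d_k\langle h,g_k^\mu\rangle\quad\text{for every harmonic $h$ of degree }k.\tag{2}$$
For independent samples from $\mu$ and $\mu'$, it follows that
$$EP_k(U_\mu\cdot U_{\mu'})=Eg_k^\mu(U_{\mu'})=d_k\langle g_k^\mu,g_k^{\mu'}\rangle.\tag{3}$$
Their correlation has the normal-theory law if and only if (3) vanishes for every $k\ge1$.

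### 2.3 An index of non-normality

Put
$$\tau(x,y,z)=\tfrac16(2x-y-z)(2y-z-x)(2z-x-y).$$
Expanding the product shows that $\tau$ has zero Laplacian. It also shows that the mean of $\tau$ at three independent draws from a law with finite third moment is the third cumulant of that law.

For $n\ge6$, let $K(x)$ be the average of $\tau(x_1,x_2,x_3)\,\tau(x_4,x_5,x_6)$ over all permutations of the $n$ coordinates. The two factors involve disjoint variables, so $K\in\mathcal H_6$. Define
$$\gamma(\mu)=EK(U_\mu)=d_6\langle K,g_6^\mu\rangle.\tag{4}$$
Since $K$ is bounded on $\mathbb S$, this index is finite for every law. On $\mathbb S$, the polynomial $K$ is a linear combination of $1$, $S_3^2$, $S_4$ and $S_6$. It therefore depends only on the squared skewness, the kurtosis and the sixth standardized moment of the sample.

### 2.4 Hermite densities

Let $\phi$ be the standard normal density, and let $\mathrm{He}_l$ be the monic Hermite polynomials. For a real polynomial $Q(s)=\sum_lq_ls^l$ with $q_0=1$, set
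$$f_Q(x)=\phi(x)\sum_lq_l\mathrm{He}_l(x)=Q(\partial_\xi)\,\phi(x-\xi)\big|_{\xi=0}.$$
This function integrates to one. When it is nonnegative, we call it a *Hermite density*. It is a normal density only if $Q=1$, because a ratio of normal densities cannot be a nonconstant polynomial.

## 3. Theoretical Properties of Null Correlation Graphs

### 3.1 Assumptions

The first assumption specifies the null model. When a biclique is present, it need only be imposed on the variables outside the biclique, and the conclusions then concern those variables.

**Assumption 1.** The variables $X_1,\dots,X_p,Y_1,\dots,Y_q$ are mutually independent.

The second is the property under study, Assumption 2 of Park et al. (2025).

**Assumption 2.** Any two distinct entries of $(R_{ij})$ in the same row or the same column are independent.

Independent normal variables satisfy Assumption 2. Indeed, given $\hat Y_j$, the entries $R_{ij}$ and $R_{i'j}$ are independent, and their laws do not depend on $\hat Y_j$.

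### 3.2 Theoretical results

We first state four lemmas, whose proofs are in the Supplementary Materials. The first says that every law, including a two-point law, has enough standardized samples to distinguish the elements of $\mathcal H_6$.

**Lemma 1.** *Let $n\ge6$ and let $\nu$ be a law. Then $(g,h)\mapsto\operatorname{Cov}\{g(U_\nu),h(U_\nu)\}$ is an inner product on $\mathcal H_6$.*

The other three lemmas are used to construct examples. The next one shows that a Hermite density has only finitely many nonzero harmonics.

**Lemma 2.** *Let $n\ge3$ and $k\ge1$. There is an entire function $F_k$ with $F_k(0)>0$ such that, for every harmonic $h$ of degree $k$ and every law $\mu$ with Hermite density $f_Q$,*
$$Eh(U_\mu)=\Big[\prod_{s=1}^nQ(\partial_s)\Big]\big\{h(\xi)F_k(S_2(\xi))\big\}\Big|_{\xi=0}.\tag{5}$$
*In particular, $g_k^\mu=0$ for $k>n\deg Q$.*

Let $e_1=(1,0,\dots,0)$. Finitely many harmonic moments can be made to vanish by a non-normal law, provided that the harmonics do not vanish at $e_1$.

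**Lemma 3.** *Let $n\ge3$, and let $A$ be a finite set of positive integers. For each $k\in A$, let $h_k\in\mathcal H_k$ satisfy $h_k(e_1)\ne0$. Then some non-normal law $\mu$ with a Hermite density has $Eh_k(U_\mu)=0$ for all $k\in A$.*

The last lemma verifies this proviso for a specific family.

**Lemma 4.** *There is an absolute constant $n_0$ with the following property. Suppose that $n\ge n_0$, or that $n-1$ is a prime at least $5$. Then, for all but finitely many $\alpha\in(0,1)$, the law $\mu$ with density $(1-\alpha+\alpha x^2)\phi(x)$ satisfies $g_{2j}^\mu(e_1)\ne0$ for $2\le j\le n$.*

Our first theorem shows that the index $\gamma$ detects every departure from normality, always with the same sign. For $a\in\mathbb R$ and $t>0$, put
$$M(a,t)=\int e^{-t(x-a)^2/2}\mu(dx).$$
Let $\kappa(a,t)$ be the third cumulant of the tilted law $M(a,t)^{-1}e^{-t(x-a)^2/2}\mu(dx)$. This tilted law has moments of all orders.

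**Theorem 1.** *Let $n\ge6$, let $\mu$ be any law, and let $\pi_\mu>0$ be the probability that a sample of size $n$ from $\mu$ is nonconstant. Then*
$$\pi_\mu\,\gamma(\mu)=\frac{\sqrt n}{16\sqrt{2\pi}}\int_0^\infty\!\!\int_{\mathbb R}t^{5/2}M(a,t)^n\,\kappa(a,t)^2\,da\,dt.\tag{6}$$
*Consequently $\gamma(\mu)\ge0$, with equality if and only if $\mu$ is normal. On the other hand, there is a non-normal law $\mu$ for which all moments of $U_\mu$ of degree at most five agree with those of the uniform distribution.*

**Proof sketch.** Dividing by $S_2^3$ couples the observations. However, $S_2^{-3}$ is a positive mixture of product weights. Under each product weight, the two triples in $K$ are again independent and identically distributed, so their contribution is a square.

*Proof.* For nonconstant $x$ we have $S_2^{-3}=\frac1{16}\int_0^\infty t^2e^{-tS_2/2}dt$. We also have $\sum_s(x_s-a)^2=S_2+n(\bar x-a)^2$. Hence
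$$S_2(x)^{-3}=\frac{\sqrt n}{16\sqrt{2\pi}}\int_0^\infty\!\!\int_{\mathbb R}t^{5/2}\prod_{s=1}^ne^{-t(x_s-a)^2/2}\,da\,dt.\tag{7}$$
Multiply by $K(x)$ and integrate against $\mu^{\otimes n}$ over the nonconstant vectors. The left side becomes $\pi_\mu\gamma(\mu)$. Fubini's theorem applies because $|K|/S_2^3$ is bounded. On the right, constant vectors may be included because $K$ vanishes on them. For fixed $(a,t)$, the definition of $K$ gives
$$\int K(x)\prod_{s=1}^ne^{-t(x_s-a)^2/2}\mu(dx_s)=M(a,t)^n\kappa(a,t)^2 .$$
This proves (6).

If $\mu$ is normal, so are its tilts, and $\gamma(\mu)=0$. Conversely, suppose that $\gamma(\mu)=0$. Since $M>0$ and $\kappa$ is continuous, for every real $a$ we have
$$0=\kappa(a,1)=\frac{d^3}{da^3}\log\int e^{ax}e^{-x^2/2}\mu(dx).$$
The finite measure $e^{-x^2/2}\mu(dx)$ thus has a quadratic log-Laplace transform. It is not concentrated at a point, so it is a multiple of a normal law. Therefore $\mu$ has a density that is the exponential of a polynomial of degree at most two. Since this density is integrable, $\mu$ is normal.

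For the last assertion, consider Fisher's $k$-statistics of orders $3$, $4$ and $5$, the unique symmetric unbiased polynomial estimators of the corresponding cumulants. Adding independent normal noise does not change these cumulants. By uniqueness, the three polynomials are fixed by the heat semigroup, and so are harmonic. Each equals $1/n$ at $e_1$, and by (1) they span $\mathcal H_3$, $\mathcal H_4$ and $\mathcal H_5$. Lemma 3 and (2) now give a non-normal $\mu$ with $g_k^\mu=0$ for $1\le k\le5$. By (2), every harmonic of these degrees has mean zero at $U_\mu$. $\square$

We can now answer the question posed in the introduction.

**Theorem 2.** *Let $n\ge6$ and suppose that Assumption 1 holds.*

*(a) For each $j$ there is a constant $c>0$, depending only on $n$ and the law of $Y_j$, such that any three row indices include a pair $i\ne i'$ with*
$$\operatorname{Cov}\{P_6(R_{ij}),P_6(R_{i'j})\}\ge c\,\gamma(\mu_i)\gamma(\mu_{i'}).$$

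*(b) If Assumption 2 holds, then at most two of the $X_i$ and at most two of the $Y_j$ are non-normal. Moreover, no two non-normal variables on the same side have the same law. These conclusions remain true if Assumption 2 is imposed only on $(|R_{ij}|)$.*

*(c) If all three pairwise sample correlations of three independent variables have the normal-theory law, then at least one of the variables is normal.*

**Proof sketch.** Each law gives a vector $g_6^\mu$ in the plane $\mathcal H_6$. By Theorem 1, the vectors of all non-normal laws lie in one open half-plane. Independence of two edges forces the corresponding vectors to be orthogonal.

*Proof.* Conditioning on $\hat Y_j$ gives, for $i\neq i'$,
$$\operatorname{Cov}\{P_6(R_{ij}),P_6(R_{i'j})\}=\operatorname{Cov}\{g_6^{\mu_i}(\hat Y_j),g_6^{\mu_{i'}}(\hat Y_j)\}.$$
By Lemma 1 and (1), the right side is an inner product on a two-dimensional space. Choose orthonormal coordinates in which the second coordinate is a positive multiple of the nonzero functional $g\mapsto d_6\langle K,g\rangle$. By (4), the coordinates of $g_6^\mu$ then have the form $(\beta(\mu),\sqrt c\,\gamma(\mu))$. Hence
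$$\operatorname{Cov}\{P_6(R_{ij}),P_6(R_{i'j})\}=\beta(\mu_i)\beta(\mu_{i'})+c\,\gamma(\mu_i)\gamma(\mu_{i'}).\tag{8}$$
Among any three real numbers, two have a nonnegative product. This proves (a).

Since $P_6$ is even, independence of $|R_{ij}|$ and $|R_{i'j}|$ makes (8) vanish. By (a) and Theorem 1, this excludes three non-normal $X_i$. If $\mu_i=\mu_{i'}$ is non-normal, then (8) is positive as well. Exchanging the two sides completes (b).

For (c), apply the same coordinate argument to the inner product $\langle\cdot,\cdot\rangle$. Among three non-normal laws, some pair makes (3) positive at $k=6$. That pair cannot have the normal-theory law. $\square$

The fixed sign of $\gamma$ also affects the column means that the greedy algorithm of gCCA compares. Under Assumption 2, each has variance at most $1/(4p)$. In general there is a floor on this variance, and the contributions of differently shaped laws to it cannot cancel.

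**Corollary 1.** *Let $n\ge6$, suppose that Assumption 1 holds, and let $Y_j$ be normal. Put $b(\varepsilon)=E[\,|T|I(|T|>\varepsilon)P_6(T)]$, where $T$ has the normal-theory law. Then*
$$\operatorname{Var}\Big(\frac1p\sum_{i=1}^p|R_{ij}^\varepsilon|\Big)\ge\frac{b(\varepsilon)^2}{\langle K,K\rangle}\Big(\frac1p\sum_{i=1}^p\gamma(\mu_i)\Big)^2,$$
*and $b$ has at most three zeros in $[0,1)$.*

*Proof.* The Funk–Hecke formula gives $\operatorname{Cov}\{|R_{ij}^\varepsilon|,K(\hat Y_j)\}=b(\varepsilon)\gamma(\mu_i)$. Average over $i$ and apply the Cauchy–Schwarz inequality. In $(0,1)$, the derivative $b'$ vanishes only at the three positive zeros of $P_6$. Since $b(1)=0$, Rolle's theorem gives the last claim. $\square$

The final theorem shows that the bound in Theorem 2 cannot be lowered to the classical value of one, and that a restriction on $n$ is necessary.

**Theorem 3.** *In each of the following cases there are mutually independent variables whose full sample correlation matrix has exactly the same distribution as for independent normal variables. In particular, Assumption 2 holds.*

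*(a) The sample size is as in Lemma 4, which includes $n=6$ and all large $n$; $p\ge2$ and $q\ge1$ are arbitrary; and both $X_1$ and $X_2$ are non-normal.*

*(b) The sample size is $n=3$; $p$ and $q$ are arbitrary; and no variable is normal.*

*Proof.* (a) Take $\mu_1$ from Lemma 4. Its density is $f_Q$ with $Q(s)=1+\alpha s^2$. The harmonic $g_k^{\mu_1}$ vanishes for odd $k$ because $\mu_1$ is symmetric. It vanishes for $k=2$ because $\mathcal H_2=\{0\}$, and for $k>2n$ by Lemma 2.

Apply Lemma 3 with $A=\{4,6,\dots,2n\}$ and $h_k=g_k^{\mu_1}$. This gives a non-normal law $\mu_2$ for which (3) vanishes at every $k\ge1$. Thus $\hat X_1\cdot\hat X_2$ has the normal-theory law.

Let all remaining variables be normal. Apply one independent Haar-distributed orthogonal map $O$ of $H$ to all the standardized samples. This changes no correlation. The images of the normal samples are independent and uniform, and are independent of $(O\hat X_1,O\hat X_2)$. The law of this last pair depends only on the law of $\hat X_1\cdot\hat X_2$, because the orthogonal group is transitive on pairs of unit vectors with a given inner product. It is therefore the law of two independent uniform vectors. This proves (a).

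(b) Here $\mathbb S$ is a circle. Measure the angle $\theta$ from $\hat e_1$. The space $\mathcal H_k$ is spanned by $\cos k\theta$ if $3\mid k$, and is zero otherwise. Its nonzero elements do not vanish at $e_1$.

Number all $p+q$ variables consecutively. By Lemmas 2 and 3, we can recursively choose non-normal laws and positive integers $L_l$ so that the angle $\Theta_l$ of the $l$-th standardized sample satisfies
$$Ee^{\mathrm ik\Theta_l}=0\quad\text{if }0<|k|\le L_1+\dots+L_{l-1}\ \text{ or }\ |k|>L_l .$$
Let the integers $k_l$ sum to zero without all being zero. If $\prod_lEe^{\mathrm ik_l\Theta_l}\ne0$, then the last nonzero $k_l$ exceeds in absolute value the sum of the absolute values of its predecessors. This is impossible, so every such product vanishes.

Hence the differences $\Theta_l-\Theta_1$, $l\ge2$, are independent and uniform modulo $2\pi$, as they are for normal data. They determine all the correlations $\cos(\Theta_l-\Theta_{l'})$. $\square$

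## 4. An Exact Example

Theorem 1 may be surprising for symmetric laws, since $K$ estimates a squared third cumulant. Let $\mu$ be the fair coin on $\{0,1\}$, and take $n=6$. On a triple, $\tau$ equals $1/3$ if there is exactly one $1$, equals $-1/3$ if there are exactly two, and vanishes otherwise. Table 1 lists the 62 nonconstant samples.

**Table 1.** The statistic $K$ for six fair coin tosses, before and after standardization.

| Number of ones | Samples | $K(x)$ | $S_2(x)$ | $K(\hat x)$ |
|---|---|---|---|---|
| 1 or 5 | 12 | $0$ | $5/6$ | $0$ |
| 2 or 4 | 30 | $1/15$ | $4/3$ | $9/320$ |
| 3 | 20 | $-1/10$ | $3/2$ | $-4/135$ |

Before standardization the mean is zero, as it must be. After standardization it is $\gamma(\mu)=7/1728$. The left side of (6) is therefore $217/55296$. Integrating over $a$ on the right side gives the same value:
$$\frac1{512}\int_0^\infty t^2\big(e^{-2t/3}-e^{-3t/4}\big)\,dt=\frac{217}{55296}.$$
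The coin has no skewness, but its tilts do, and the standardized statistic measures all of them.

## 5. Discussion

For independent variables and $n\ge6$, exact independence of adjacent edges is a normality assumption with at most two exceptions per side. It fails, for example, as soon as one side contains three independent null variables that are bounded or discrete, such as methylation proportions or genotypes. Our results concern exact independence and do not say that the dependence is large.

They also do not imply that gCCA fails on such data. Suppose that all nonzero population correlations have absolute value at least $\rho$, and that every sampling error is smaller than $\rho/2$. The threshold $\varepsilon=\rho/2$ then removes exactly the null entries, so the greedy path passes through a single planted biclique without any independence assumption. Concentration arguments of this kind are the appropriate route to guarantees for non-normal data.

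Several cases remain open. We have not determined whether any finite bound holds for $n=4$ or $n=5$. The upper bound of two holds for every $n\ge6$, but our proof that it is attained omits finitely many such $n$. We also do not know whether two exceptions can occur on both sides at once, or whether one non-normal pair can work at every sample size.

## 6. Supplementary Materials

Throughout this section, $m=n-1$.

### 6.1 Proof of Lemma 1

Suppose that $h\in\mathcal H_6$ and that $h(U_\nu)=c$ almost surely. We must show that $h=0$.

The support of $\nu$ contains two points. Hence, for $l=1,2,3$, the support of $U_\nu$ contains the standardization $v_l$ of a vector with $l$ ones and $n-l$ zeros. By continuity, $h(v_l)=c$. With $\xi=n^2/\{l(n-l)\}$, the values at $v_l$ are
$$S_2=1,\qquad nS_3^2=\xi-4,\qquad nS_4=\xi-3,\qquad n^2S_6=\xi^2-5\xi+5.$$

Write $h=a_1S_6+a_2S_4S_2+a_3S_3^2+a_4S_2^3$. Then $h(v_l)$ is a polynomial of degree at most two in $\xi$. The three values of $\xi$ are distinct because $n\ge6$, so this polynomial is constant. Thus $a_1=0$ and $a_3=-a_2$.

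Direct differentiation on $H$ gives
$$\Delta(S_4S_2)=(2n+14)S_4+\frac{12m}nS_2^2,\qquad\Delta(S_3^2)=18S_4-\frac{18}nS_2^2,\qquad\Delta(S_2^3)=6(n+3)S_2^2.$$
The equation $\Delta h=0$ therefore says that $a_2(2n-4)S_4$ is a multiple of $S_2^2$. Since $S_4(v_1)\ne S_4(v_2)$, we get $a_2=0$, and then $a_4=0$. $\square$

### 6.2 Proof of Lemma 2

Let $G$ be standard normal in $\mathbb R^n$, and put $W=G+\xi$. Completing the square on $H$ and using the mean value property of $h$ gives
$$E\big[h(W)e^{-tS_2(W)/2}\big]=(1+t)^{-m/2}\exp\Big\{-\frac{tS_2(\xi)}{2(1+t)}\Big\}\,h\Big(\frac\xi{1+t}\Big).$$
Also $S_2^{-k/2}=c_k\int_0^\infty t^{k/2-1}e^{-tS_2/2}dt$ with $c_k>0$. Since $|h|/S_2^{k/2}$ is bounded, Fubini's theorem gives $Eh(\hat W)=h(\xi)F_k(S_2(\xi))$, where
$$F_k(u)=c_k\int_0^\infty t^{k/2-1}(1+t)^{-m/2-k}\exp\Big\{-\frac{tu}{2(1+t)}\Big\}dt.$$
This function is entire and is positive at zero.

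Now apply $\prod_sQ(\partial_s)$ at $\xi=0$ to
$$Eh(\hat W)=\int h(\hat x)\prod_s\phi(x_s-\xi_s)\,dx.$$
Differentiation under the integral is valid because $h(\hat x)$ is bounded, and it yields (5).

The operator in (5) has order at most $n\deg Q$, while the function to which it is applied vanishes to order at least $k$ at zero. Hence (5) is zero for $k>n\deg Q$, and (2) gives $g_k^\mu=0$. $\square$

### 6.3 Proof of Lemma 3

Fix a positive even integer $d$ larger than every element of $A$, and consider
$$Q(s)=1+\sum_{l\in A}q_ls^l+\delta s^d.$$
Let $\Phi_k(q,\delta)$ be the right side of (5) with $h=h_k$. It is a polynomial in $(q,\delta)$ that vanishes at the origin. Since $h_k$ is symmetric,
$$\frac{\partial\Phi_k}{\partial q_l}(0,0)=n\,\frac{d^l}{ds^l}\Big\{s^kh_k(e_1)F_k(ms^2/n)\Big\}\Big|_{s=0}.$$
This is zero for $l<k$ and equals $n\,k!\,h_k(e_1)F_k(0)\ne0$ for $l=k$. The Jacobian in $q$ is thus triangular and invertible. By the implicit function theorem, the equations $\Phi_k=0$, $k\in A$, have a solution $q(\delta)=O(\delta)$ for small $\delta$.

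For small $\delta>0$, the polynomials $\mathrm{He}_d+\sum_{l\in A}\{q_l(\delta)/\delta\}\mathrm{He}_l$ are monic of even degree and have bounded coefficients. They are therefore bounded below on $\mathbb R$, uniformly in $\delta$. It follows that $f_Q>0$ for sufficiently small $\delta>0$. This density is non-normal because $Q\ne1$, and (5) gives the required equations. $\square$

### 6.4 Proof of Lemma 4

Let $Z_k$ be the harmonic of degree $k$ that equals $P_k(\hat e_1\cdot u)$ at $u\in\mathbb S$. Then $g_k^\mu(e_1)$ is a positive multiple of $EZ_k(U_\mu)$. Put
$$D_j=\sum_{|J|=j}\ \prod_{s\in J}\partial_s^2,$$
where $J$ ranges over subsets of $\{1,\dots,n\}$. By (5) with $Q(s)=1+\alpha s^2$, the mean $EZ_{2j}(U_\mu)$ is a polynomial in $\alpha$ whose coefficient of $\alpha^j$ is $F_{2j}(0)D_jZ_{2j}$. It suffices to prove that the number $D_jZ_{2j}$ is nonzero for $2\le j\le n$.

**An integral formula.** By the generating function of the Gegenbauer polynomials, the homogeneous part of degree $k$ in the Taylor series of $S_2(x-e_1)^{-(n-3)/2}$ at $x=0$ is a positive multiple of $Z_k(x)$. As in (7), this function is a positive multiple of
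$$\int_0^\infty\!\!\int_{\mathbb R}t^{(n-4)/2}\exp\Big[-\frac t2\Big\{(x_1+a-1)^2+\sum_{s\ge2}(x_s+a)^2\Big\}\Big]\,da\,dt.$$
Apply $D_j$ under the integral at $x=0$, and write $y=\sqrt t\,a$ and $z=\sqrt t\,(a-1)$. We obtain
$$\int_0^\infty\!\!\int_{\mathbb R}t^{(n-4)/2+j}\Big\{\binom mj(y^2-1)^j+\binom m{j-1}(y^2-1)^{j-1}(z^2-1)\Big\}e^{-(my^2+z^2)/2}\,da\,dt.\tag{9}$$
The first term collects the sets $J$ that do not contain $1$.

Substitute $\eta=\sqrt{nt}\,(a-1/n)$ and $r=\sqrt{t/n}$. Then
$$y=\frac{\eta+r}{\sqrt n},\qquad z=\frac{\eta-mr}{\sqrt n},\qquad my^2+z^2=\eta^2+mr^2 .$$
After normalization, the weight in (9) makes $\eta$ and $r$ independent, with
$$\eta\sim N(0,1),\qquad mr^2\sim\chi^2_{N_j},\qquad N_j=m-2+2j.$$
Since $\binom mj=\binom m{j-1}(n-j)/j$, the number $D_jZ_{2j}$ is a nonzero multiple of
$$T_j=E\Big[(1-y^2)^{j-1}\big\{j(z^2-1)-(n-j)(1-y^2)\big\}\Big].\tag{10}$$

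**Large $n$.** All estimates in this step are uniform in $2\le j\le n$, a range in which $1\le N_j/m\le3$. Let $B$ be the expression in braces in (10), divided by $jn$. The event
$$\mathcal E=\{|\eta|\le\sqrt n/2,\ \ 0.9\le r\le2\}$$
has probability tending to one. On $\mathcal E$, for large $n$, we have $y^2\le1$ and $z^2/n\ge0.8$. Hence
$$B\ge0.8-1/n-1/2\ge1/4.$$
If also $|\eta|\le1$, then $y^2\le9/n$ and $(1-y^2)^{j-1}\ge e^{-10}$. The contribution of $\mathcal E$ to $T_j/(jn)$ is therefore at least a positive constant.

For the complement, we use $|1-u|\le\max(1,u)\le e^{u/e}$ for $u\ge0$. It gives $|1-y^2|^{j-1}\le\exp\{(\eta+r)^2/e\}$, and so
$$E|1-y^2|^{5(j-1)/4}\le E\exp(0.48\,\eta^2+12\,r^2)=5(1-24/m)^{-N_j/2}=O(1).$$
Moreover, $|B|\le C(1+\eta^2+r^2)$ for an absolute constant $C$, so $E|B|^{10}=O(1)$. By Hölder's inequality with exponents $5/4$, $10$ and $10$, the contribution of $\mathcal E^c$ is $O\{P(\mathcal E^c)^{1/10}\}=o(1)$. Thus $T_j>0$ for all $2\le j\le n$ once $n\ge n_0$.

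**Prime $m\ge5$.** First let $2\le j\le m$. Multiply (10) by $n^j$ and integrate over $\eta$. The moments of $\eta$ are integers, and odd powers of $r$ occur only with odd powers of $\eta$. Hence
$$n^jT_j=\sum_{l=0}^ja_l\,Er^{2l},\qquad a_l\in\mathbb Z,\qquad a_j=(-1)^{j-1}(jm^2+n-j),$$
where
$$Er^{2l}=m^{-l}\prod_{i=0}^{l-1}(N_j+2i).$$
We have $a_j\equiv\pm(j-1)\not\equiv0\pmod m$.

Each factor $N_j+2i$ with $i<j$ is smaller than $5m\le m^2$, so it is divisible by $m$ at most once. The last factor, $m+4(j-1)$, is not divisible by $m$. The $m$-adic valuation of $Er^{2l}$ is therefore nonincreasing in $l$ and drops strictly at $l=j$. The term with $l=j$ has strictly smaller valuation than every other term, and so $T_j\ne0$.

It remains to treat $j=n$. The derivative $\partial_1Z_k$ is a harmonic of degree $k-1$ that is invariant under the orthogonal maps of $H$ fixing $\hat e_1$. It is positive at $\hat e_1$ by Euler's identity, so it is a positive multiple of $Z_{k-1}$. Consequently $D_nZ_{2n}$ is a positive multiple of $\partial_2^2\cdots\partial_n^2Z_{2m}$.

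By the first term of (9) with $j=m$, this number is a positive multiple of $E\{(\eta+r)^2-n\}^m$, where $mr^2\sim\chi^2_{N_m}$. That expectation equals $\sum_{l\le m}a_l'Er^{2l}$ with integer coefficients and $a_m'=1$. The same valuation argument shows that it is nonzero. $\square$
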